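# Sharp Prophet Inequalities for Qubit Throughput under Buffer Decoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**—A transmitter with a two-slot buffer must request each qubit before knowing how long its generation, or the current transmission, will take. Early requests cause decoherence and late requests waste the link. We determine how much goodput this uncertainty can cost against a prophet who knows all durations, when requests are made one at a time and no qubit is discarded. For i.i.d. service and generation times with finite means and any non-increasing reward, a constant lag earns at least $1/e$ of the prophet's goodput. A lag that is cut short when the transmission ends earns at least $\Omega=0.5671\ldots$, where $\Omega e^{\Omega}=1$. Both constants are optimal, the second among all causal policies. For every convex decay of the reward with waiting time, we find the exact worst case and a minimax policy. Finally, a rule that sees one busy/idle bit per qubit attains both constants without knowing the distributions. For rewards that depend only on the waiting time, it does so on arbitrary sequences whose average cycle time stays away from zero and infinity.

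**Index Terms**—Quantum communication; qubit decoherence; prophet inequality; finite-buffer queue.

## I. Introduction

A qubit loses fidelity while it waits for transmission. The effect of this loss on capacity was studied through queue-channels in [2], [3]. Priyanka, Chatterjee and Kalyani [1] posed an uncoded version with a two-slot buffer and a random generation delay. Their control is the lag between the start of one transmission and the request for the next qubit. They give sufficient conditions for zero to be the best constant lag, and propose a Bayesian rule for tuning the lag.

These results compare lags with one another, and do not say whether the best lag is any good. In this model, a controller who knew the durations in advance could keep every qubit from waiting and also transmit at the maximum rate. The whole trade-off between quality and rate is therefore caused by uncertainty. We ask how large the resulting loss can be. In optimal stopping, such a comparison is called a prophet inequality [4]. One bound is immediate: requesting each qubit when the previous transmission ends earns at least half of the prophet's goodput. We know of no other distribution-free guarantee for this model.

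The closest classical model is spare-part ordering with a lead time [5], [6], where the order time is optimized for known distributions. The rule of ordering at the earlier of a fixed age and a failure comes from that literature. Random thresholds that equalize an adversary's payoff are standard in competitive analysis [7] and robust pricing [8], [9]. The constant $1/e$ and the function $x\ln(e/x)$ also occur in the latter. Our Lemma 1 is a form of a residual-life property of compound exponential laws [10], which we prove in the form needed here.

Our learning rule combines a virtual queue [11] with the threshold updates of online conformal prediction [12], [13]. Srinivas [14] shows that competing with the best fixed prediction interval on arbitrary sequences costs a factor that grows with the range of scales. Our benchmark is an average duration, and no such factor appears.

### A. Main Contributions

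First, for i.i.d. durations and any non-increasing reward, we prove that the sharp constants are $1/e$ when the lag is fixed at the start of service, and $\Omega$ when the controller may watch the server. One message announcing the end of service is enough to obtain $\Omega$.

Second, we solve the worst-case problem exactly for every fixed convex decay of the reward with waiting time. A single random variable, built from the decay function, gives both the minimax lag and the worst generation delay. For exponential decoherence the answer reduces to two scalar equations.

Third, we give a one-bit learning rule that asymptotically attains the optimal worst-case trade-off between throughput and the fraction of qubits that never wait. It needs no stationarity, only a bounded average duration. In contrast, we show that the Bayesian rule of [1], with its published increments, converges to zero lag whenever arbitrarily short services are possible.

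### B. Organization

Section II defines the queue and the policies. Section III contains the prophet inequalities and the learning rule. Section IV evaluates the bounds, and Section V concludes. The proofs for the learning results are in the Appendix.

## II. System Model

We use the queue of [1], in which jobs represent qubits. Cycle $i$ begins when job $i$ enters service, and this service lasts $S_i$. Job $i+1$ is called $\tau_i\ge0$ time units into the cycle and arrives $D_i$ time units later. One job is called per cycle, and neither jobs nor requests are discarded.

Except in Theorem 3, $\{S_i\}$ and $\{D_i\}$ are independent i.i.d. sequences of non-negative variables. A *system* is a choice of their two laws. We write
$$s=\mathbb E[S],\qquad d=\mathbb E[D],\qquad m=\mathbb E[\max(S,D)],$$
and assume $0<m<\infty$.

Put $U_i=(S_i-D_i)^+$ and $M_i=\max(S_i,D_i)=U_i+D_i$. The waiting time of the called job and the length of the cycle are
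$$W_i=(U_i-\tau_i)^+,\qquad C_i=\max(S_i,\tau_i+D_i)=M_i+(\tau_i-U_i)^+. \tag{1}$$

*Policies.* A **timer policy** chooses $\tau_i$ at the start of cycle $i$, using earlier cycles and private randomness. The constant lags $\tau_i=\Delta$ of [1] are timer policies. A **causal policy** may also react to the end of the current service once it occurs. An example is the **interrupted lag** $\tau_i=\min(\Delta,S_i)$.

*Reward.* The called job earns $f(W_i+S_{i+1})$, where $f:[0,\infty)\to[0,\infty)$ is non-increasing and $\mathbb E[f(S)]>0$. Under a causal policy, $S_{i+1}$ is independent of $W_i$. The expected reward is therefore $\mathbb E[f(S)]\,\mathbb E[g(W_i)]$, where
$$g(w)=\frac{\mathbb E[f(w+S)]}{\mathbb E[f(S)]}$$
is the *decay function*. It is non-increasing, with $g(0)=1$. We define the normalized goodput by
$$G=\liminf_{n\to\infty}\frac{\sum_{i\le n}\mathbb E[g(W_i)]}{\sum_{i\le n}\mathbb E[C_i]}. \tag{2}$$
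For a constant lag, $\mathbb E[f(S)]\,G$ is the long-run reward studied in [1].

*The prophet.* Under any policy, cycle $i$ lasts at least $M_i$ and earns at most $f(S_{i+1})$. A prophet attains both bounds by choosing $\tau_i=U_i$. Its normalized goodput is $1/m$, so a policy earns the fraction $mG$ of the prophet's goodput.

If $d=m$ or $s=0$, then $U=0$ almost surely and zero lag matches the prophet. We set these cases aside.

## III. Analytical Approach

### A. General reward function

**Theorem 1.** *For every system and every reward function $f$ as in Section II:*

1. *some constant lag satisfies $mG\ge 1/e$;*
2. *some interrupted lag satisfies $mG\ge\Omega$.*

*Even for exponential $f$, the first constant cannot be increased by allowing all timer policies, and the second cannot be increased by allowing all causal policies.*

*Proof.* We use Theorem 2 and Corollary 1, which are proved below. Every decay function dominates $g_0(w)=\mathbf 1\{w=0\}$, and $g_0$ is convex on $[0,\infty)$. Theorem 2 applied to $g_0$ gives both lower bounds. Corollary 1, with $k\to\infty$, gives sharpness. ∎

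### B. Convex decay function

In this subsection, $g:[0,\infty)\to[0,1]$ is a fixed convex non-increasing function with $g(0)=1$ and $g\not\equiv1$. A jump at zero is allowed.

The function $-g'(w+)$ is non-negative, non-increasing, right-continuous and integrable on $(0,\infty)$. Hence it equals $\Pi((w,\infty))$ for a measure $\Pi$ with finite first moment. Let $Z$ be the subordinator, that is, the non-decreasing Lévy process, with drift $b=1-g(0+)$ and Lévy measure $\Pi$ [15]. Then $\mathbb E[e^{-qZ_t}]=e^{-t\Phi(q)}$ for $q>0$, where integration by parts gives
$$\Phi(q)=bq+\int(1-e^{-qx})\,\Pi(dx)=q^2\int_0^\infty e^{-qw}(1-g(w))\,dw. \tag{3}$$
For $\sigma>0$, define
$$X_\sigma=Z_{\sigma\xi},\qquad h_\sigma(u)=\mathbb E[\min(X_\sigma,u)],$$
where $\xi$ is an independent exponential variable of mean one. For $g=g_0$ we have $Z_t=t$, so $X_\sigma$ is exponential with mean $\sigma$.

**Theorem 2.** *Fix $g$ as above, and let $G$ be given by (2).*

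1. *Let $0\le d<m$. The equation*
$$\sigma=m+h_\sigma(\sigma-d) \tag{4}$$
*has exactly one solution $\sigma_T\ge m$, and $\sigma_T\le em$. In every system with these values of $m$ and $d$, some constant lag has $G\ge1/\sigma_T$. In one such system, with constant $D$, every timer policy has $G\le1/\sigma_T$.*

2. *Let $0<s\le m$. The equation*
$$\sigma=m+h_\sigma(s) \tag{5}$$
*has exactly one solution $\sigma_C\ge m$, and $\sigma_C\le m/\Omega$. In every system with these values of $m$ and $s$, some interrupted lag has $G\ge1/\sigma_C$. In one such system, with constant $S$, every causal policy has $G\le1/\sigma_C$.*

The lower bounds apply to the model of [1] whenever $f$ is convex, since the induced $g$ is then convex. The upper bounds hold $g$ fixed while the laws vary. This is the same as holding $f$ fixed when $f$ is exponential.

The proof uses two lemmas, which are proved after it.

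**Lemma 1.** *The variable $X_\sigma$ is unbounded. The function $h_\sigma(u)$ is jointly continuous, and it is non-decreasing and concave in $u$. For all $u\ge0$,*
$$\sigma\,\mathbb E\big[1-g((u-X_\sigma)^+)\big]=h_\sigma(u)\le\sigma(1-e^{-u/\sigma}). \tag{6}$$

For fixed $\sigma$, write $X=X_\sigma$ and $h=h_\sigma$, and define
$$K(\tau,u)=\sigma g((u-\tau)^+)-(\tau-u)^+.$$
By (1),
$$\sigma g(W_i)-C_i=K(\tau_i,U_i)-M_i. \tag{7}$$
Thus $\mathbb E[K(\tau_i,U_i)]\ge m$ for all $i$ implies $G\ge1/\sigma$, and the reverse inequality for all $i$ implies $G\le1/\sigma$.

**Lemma 2.**

*(a) If $0\le u\le x$, then $\mathbb E[K(\min(X,x),u)]=\sigma-h(x)$.*

*(b) Suppose $p=\mathbb P(X\le L)>0$, and let $\tilde X$ have the law of $X$ given $X\le L$. For every $u\ge0$,*
$$\mathbb E[K(\tilde X,u)]\ge\sigma-\mathbb E[\tilde X]-\frac{1-p}{p}\,u .$$

*(c) For all $L,\tau\ge0$, $\ \mathbb E[K(\tau,(L-X)^+)]\le\sigma-h(L)$.*

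*Proof of Theorem 2.* **Existence of solutions.** At $\sigma=m$, the left sides of (4) and (5) are at most the right sides. By (6), the order is reversed in (4) at $\sigma=em$, because
$$\sigma-h_\sigma(\sigma-d)\ge\sigma/e=m.$$
It is reversed in (5) at $\sigma=m/\Omega$, because
$$\sigma-h_\sigma(s)\ge\sigma e^{-m/\sigma}=m e^{-\Omega}/\Omega=m.$$
Continuity gives solutions in the stated ranges. We now prove the two bounds on $G$ for an arbitrary solution $\sigma\ge m$. They identify $1/\sigma$ as the worst-case optimal goodput, so uniqueness follows.

**Timer policies.** Let $\sigma$ solve (4), and put $L=\sigma-d$. Then
$$\mathbb E[(L-X)^+]=L-h(L)=m-d>0. \tag{8}$$
Hence $p=\mathbb P(X\le L)>0$ and $p\,(L-\mathbb E[\tilde X])=m-d$.

Every system with the given means has $\mathbb E[U]=m-d$. Taking $\tilde X$ independent of $U$, Lemma 2(b) gives
$$\mathbb E[K(\tilde X,U)]\ge\sigma-\mathbb E[\tilde X]-\frac{m-d}{p}+(m-d)=\sigma-L+m-d=m.$$
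By Fubini's theorem, some $\Delta\in[0,L]$ has $\mathbb E[K(\Delta,U)]\ge m$. This lag has $G\ge1/\sigma$.

For the converse, take $D=d$ and $S=d+(L-X)^+$. By (8), this system has the required value of $m$, and $U=(L-X)^+$. Under any timer policy, $\tau_i$ is independent of $U_i$. Lemma 2(c) therefore gives $\mathbb E[K(\tau_i,U_i)]\le\sigma-h(L)=m$.

**Causal policies.** Let $\sigma$ solve (5), and take $X$ independent of $(S,D)$. Since $U\le S$, Lemma 2(a) and the concavity of $h$ give
$$\mathbb E[K(\min(X,S),U)]=\sigma-\mathbb E[h(S)]\ge\sigma-h(s)=m.$$
By Fubini's theorem, some interrupted lag has $G\ge1/\sigma$.

For the converse, take $S=s$ and
$$D=\begin{cases}X,&X\le s,\\[2pt] s+(m-s)/\mathbb P(X>s),&X>s.\end{cases}$$
This is well defined because $X$ is unbounded. We have $\mathbb E[\max(S,D)]=m$ and $U=(s-X)^+$. Since $S$ is constant, watching the server reveals nothing, and $\tau_i$ is independent of $U_i$ under every causal policy. Lemma 2(c) gives $\mathbb E[K(\tau_i,U_i)]\le\sigma-h(s)=m$. ∎

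*Proof of Lemma 1.* Since $g\not\equiv1$, the subordinator is nonzero and tends to infinity. Hence $X_\sigma$ is unbounded. Its Laplace transform is
$$\varphi(q)=\frac1{1+\sigma\Phi(q)},$$
so its law is weakly continuous in $\sigma$. Also, $h_\sigma(u)=\int_0^u\mathbb P(X_\sigma>x)\,dx$ is non-decreasing, concave and 1-Lipschitz in $u$. Joint continuity follows.

As a function of $u$, the left side of (6) has Laplace transform $\sigma\varphi(q)\Phi(q)/q^2$, by (3). The transform of $h_\sigma$ is $(1-\varphi(q))/q^2$. These agree, so the two functions agree almost everywhere. The first is monotone and the second is continuous, so they agree for every $u>0$. Both vanish at $u=0$.

Finally, $\mathbb E[Z_t]=t(1-g(\infty))\le t$. Jensen's inequality, applied conditionally on $\xi$, gives
$$h_\sigma(u)\le\mathbb E[\min(\sigma\xi,u)]=\sigma(1-e^{-u/\sigma}).\qquad∎$$

*Proof of Lemma 2.* (a) For $u\le x$ we have $(u-\min(X,x))^+=(u-X)^+$ and
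$$(\min(X,x)-u)^+=\min(X,x)-\min(X,u).$$
By (6), the expectation is $\sigma-h(u)-(h(x)-h(u))=\sigma-h(x)$.

(b) Since $1-g\ge0$, equation (6) gives
$$\sigma\,\mathbb E\big[1-g((u-\tilde X)^+)\big]\le\frac{h(u)}p\le\mathbb E[\min(\tilde X,u)]+\frac{1-p}p\,u.$$
Add the identity $\mathbb E[(\tilde X-u)^+]=\mathbb E[\tilde X]-\mathbb E[\min(\tilde X,u)]$ and rearrange.

(c) The function $K(\tau,u)$ depends only on $u-\tau$. For $\tau\le L$, it follows that
$$K(\tau,(L-X)^+)=K(\min(X,L),\,L-\tau),$$
and part (a) gives equality in (c). For $\tau>L$, use $K(\tau,u)\le K(L,u)$, which holds for all $u\le L$. ∎

The proof also identifies minimax policies. Drawing a fresh copy of $\tilde X$ in each cycle, or using $\min(X,S_i)$ with a fresh $X$, attains the respective bound in every system. Each policy needs only $g$ and two means. The same variable $X$ supplies the worst system for causal policies, in which all the randomness lies in generation.

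### C. Exponential and polynomial reward functions

**Corollary 1.** *Let $f(x)=e^{-\kappa x}$ with $\kappa>0$, and put $k=\kappa m$. Over all systems with the given $m$, the smallest value of the best achievable ratio $mG$ is $e^{-k}$ for zero lag, $r_T(k)$ for timer policies, and $r_C(k)$ for causal policies. Here $r_T$ and $r_C$ are the unique solutions in $(0,1]$ of*
$$r_T=\exp\Big(-\frac{k}{k+r_T}\Big),\qquad r_C=\exp\Big(-\frac{k\,r_C}{k+r_C}\Big). \tag{9}$$
*As $k\to\infty$, $r_T\to1/e$ and $r_C\to\Omega$.*

*Proof.* Here $g(w)=e^{-\kappa w}$ for every service law. Zero lag has $mG=\mathbb E[e^{-\kappa U}]\ge e^{-k}$ by Jensen's inequality, with equality when $S=m$ and $D=0$.

By (3), $\Phi(q)=\kappa q/(\kappa+q)$. Thus $X_\sigma$ is zero with probability $1/(1+\kappa\sigma)$, and is otherwise exponential with mean $\sigma+1/\kappa$. Consequently,
$$h_\sigma(u)=\sigma\big(1-e^{-\kappa u/(1+\kappa\sigma)}\big).$$

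Since $h_\sigma$ is non-decreasing, the intermediate value argument in the proof of Theorem 2 shows that $\sigma_T$ is largest at $d=0$ and $\sigma_C$ is largest at $s=m$. Substituting these values and $r=m/\sigma$ into (4) and (5) gives (9). Both solutions lie in $[1/e,1]$, so the limits follow from (9). ∎

The worst system for timers has $D=0$. In that system, calling at the end of service matches the prophet. Hence $e$ is also the exact worst-case factor lost by using timer policies instead of causal policies.

**Corollary 2.** *Let $f(x)=(1+x)^{-\gamma}$ with $\gamma>0$. In every system, some constant lag has $mG\ge r_T(\gamma m)$, and some interrupted lag has $mG\ge r_C(\gamma m)$.*

*Proof.* Since $1+x+w\le(1+x)e^w$, we have $g(w)\ge e^{-\gamma w}$. Apply the lower bounds of Corollary 1. ∎

### D. Learning the lag from one bit

We first examine the Bayesian rule of [1, Algorithm 1], with the increments used there. It starts from $\alpha_0=\beta_0=1$. In cycle $i$ it draws $\hat\theta_i$ from the gamma law with shape $\alpha_{i-1}$ and rate $\beta_{i-1}$, and uses the lag $\tau_i=1/\hat\theta_i$. It then observes whether the server is idle or busy.

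In the first cycle, and whenever two consecutive observations agree, the rule adds $\tau_i$ to $\beta$. It also adds $3$ to $\alpha$ if the server is idle, and $1$ if it is busy. Otherwise it makes no update. The following result holds whether the server is observed at the call or at the arrival.

**Proposition 1.** *Suppose $\mathbb P(S<\delta)>0$ for every $\delta>0$. Then the Bayesian rule has $\tau_i\to0$ almost surely. If $g$ is continuous, then $\sum_{i\le n}g(W_i)/\sum_{i\le n}C_i$ converges almost surely to the goodput of zero lag.*

The proof is in Appendix B. For example, take $D=0$, exponential service of mean one, and $f(x)=e^{-\kappa x}$. The rule then earns the fraction $1/(1+\kappa)$ of the prophet's goodput, which can be arbitrarily small. By Theorem 1, its limiting lag is not optimal when $\kappa>e-1$.

Algorithm 1 avoids this failure. It comes in two versions, each with a time allowance $\epsilon$ and a target fraction $a$ of jobs that never wait.

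| Version | Range of $\epsilon$ | Target $a$ | Law of $\xi_i$ |
|---|---|---|---|
| Timer | $(0,\infty)$ | $\epsilon\ln(1+1/\epsilon)$ | $\mathrm{Exp}(1)$ conditioned to be at most $\ln(1+1/\epsilon)$ |
| Causal | $(0,1)$ | $\epsilon\ln(e/\epsilon)$ | $\mathrm{Exp}(1)$ |

**Algorithm 1** (One-bit lag control). Choose $\epsilon$ and $\eta>0$, and set $Q_1=0$. In cycle $i=1,2,\ldots$:

1. Set $\sigma_i=\eta\,i^{-1/3}Q_i$ and draw a fresh $\xi_i$.
2. Use $\tau_i=\sigma_i\xi_i$ in the timer version, or $\tau_i=\min(\sigma_i\xi_i,S_i)$ in the causal version.
3. Observe $I_i=\mathbf 1\{W_i=0\}$, which records whether the arriving job finds the server idle.
4. Set $Q_{i+1}=(Q_i+a-I_i)^+$.

*Working of the algorithm.* The counter $Q_i$ records the shortfall from the target $a$. It rises when a job waits and falls when a job is served at once. The lag has the minimax shape for $g_0$ from Section III-B, and the counter sets its scale. The algorithm uses neither $f$ nor any measured duration.

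**Theorem 3.** *Let $(S_i,D_i)$ be any sequence of non-negative integrable pairs such that each $\xi_i$ is independent of the joint history $\big((S_j,D_j)_{j\le i},(\xi_j)_{j<i}\big)$. Put $m_n=\frac1n\sum_{i\le n}\mathbb E[M_i]$. Both versions of Algorithm 1 satisfy, for every $n$,*
$$\frac1n\sum_{i\le n}\mathbb E[C_i]\le(1+\epsilon)\,m_n+\frac34\,\eta\, n^{-1/3}, \tag{10}$$
$$\frac1n\sum_{i\le n}\mathbb P(W_i=0)\ge a-n^{-1/3}\sqrt{\frac{2\epsilon m_n}{\eta}+\frac32}. \tag{11}$$

*The targets are optimal. For each version and each $\epsilon$, there is an i.i.d. system in which every policy of the corresponding class satisfies*
$$\frac1n\sum_{i\le n}\mathbb P(W_i=0)\le a+\Big(\frac1n\sum_{i\le n}\mathbb E[C_i]-(1+\epsilon)m\Big). \tag{12}$$

The proof is in Appendix A. The hypothesis allows drift, abrupt shifts, and durations that react to earlier lags.

**Corollary 3.** *Under the hypothesis of Theorem 3, suppose that $m_n$ stays in a compact subset of $(0,\infty)$. Use $\epsilon=1/(e-1)$ in the timer version, or $\epsilon=\Omega$ in the causal version. Then, for every decay function $g$,*
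$$\liminf_{n\to\infty}\ m_n\,\frac{\sum_{i\le n}\mathbb E[g(W_i)]}{\sum_{i\le n}\mathbb E[C_i]}\ \ge\ \begin{cases}1/e&\text{(timer)},\\ \Omega&\text{(causal)}.\end{cases}$$

*Proof.* Since $g\ge g_0$, (10) and (11) bound the limit inferior from below by $a/(1+\epsilon)$. The two targets are $a=1/(e-1)$ and $a=\Omega(1+\Omega)$, respectively. ∎

In the i.i.d. model, Algorithm 1 therefore attains both constants of Theorem 1 for every $f$. For arbitrary service sequences, the guarantee concerns rewards of the form $g(W_i)$ and does not cover decay during service. We do not claim that the algorithm converges to the best lag of a given system.

## IV. Numerical Results

Table I evaluates the exact expressions of Corollary 1. When decoherence is weak, the three guarantees nearly coincide. When the coherence time $1/\kappa$ equals the prophet's mean cycle time, a constant lag raises the guarantee from 37% to 52%, and interruption raises it to 67%.

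**Table I.** Worst-case fraction of the prophet's goodput for $f(x)=e^{-\kappa x}$.

| $k=\kappa m$ | 0.1 | 0.5 | 1 | 2 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Zero lag | 0.905 | 0.607 | 0.368 | 0.135 | 0.007 | 0 |
| Timer policies | 0.905 | 0.647 | 0.517 | 0.441 | 0.396 | 0.368 |
| Causal policies | 0.914 | 0.742 | 0.670 | 0.622 | 0.590 | 0.567 |

With the parameters of Corollary 3, the timer version asymptotically keeps at least 58.1% of the qubits from waiting, at no less than 63.2% of the maximum rate. The causal version keeps at least 88.8% from waiting, at no less than 63.8% of that rate.

## V. Conclusion

In the two-slot model of [1], the sharp worst-case fraction of the prophet's goodput is $1/e$ for timer policies and $\Omega$ for causal policies. For convex decay, the exact value follows from a subordinator whose Lévy tail is the rate of decay. One bit of feedback per qubit suffices to attain the two universal constants without knowing the distributions.

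For non-convex decay functions, such as hard deadlines, Theorem 1 applies but we have not determined the exact worst case. The sharp constants for larger buffers, and for transmitters that may discard stale qubits, also remain open.

## Appendix A: Proof of Theorem 3

We use Lemma 2 with $g=g_0$, for which $X_\sigma$ is exponential with mean $\sigma$. Put $Y_i=C_i-M_i\ge0$, so that $K(\tau_i,U_i)=\sigma_iI_i-Y_i$ when $\sigma=\sigma_i$. Let $\mathcal H_i$ be the history in the statement of the theorem. We first show that
$$\mathbb E[\sigma_iI_i-Y_i\mid\mathcal H_i]\ge a\sigma_i-\epsilon M_i. \tag{13}$$
If $\sigma_i=0$, then $Y_i=0$ and (13) holds. Assume $\sigma_i>0$.

For the timer version, put $z=\ln(1+1/\epsilon)$ and $L=z\sigma_i$. Then $(1-p)/p=\epsilon$ and $\mathbb E[\tilde X]=\sigma_i(1-\epsilon z)=\sigma_i(1-a)$. Lemma 2(b) and $U_i\le M_i$ give (13).

For the causal version, Lemma 2(a) shows that the left side of (13) equals $\sigma_ie^{-S_i/\sigma_i}$. The tangent to $e^{-x}$ at $x=\ln(1/\epsilon)$ gives $e^{-x}\ge a-\epsilon x$. Since $S_i\le M_i$, (13) follows.

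Now write $\eta_i=\eta\,i^{-1/3}$. In both versions $0<a<1$, so
$$Q_{i+1}^2\le Q_i^2+2Q_i(a-I_i)+1.$$
Multiply by $\eta_i/2$, take expectations, and use (13) to obtain
$$\frac{\eta_i}2\,\mathbb E[Q_{i+1}^2-Q_i^2]+\mathbb E[Y_i]\le\epsilon\,\mathbb E[M_i]+\frac{\eta_i}2.$$
Sum over $i\le n$. The $\eta_i$ decrease, $Q_1=0$, and $\sum_{i\le n}i^{-1/3}\le\frac32n^{2/3}$. Hence
$$\frac{\eta_n}2\,\mathbb E[Q_{n+1}^2]+\sum_{i\le n}\mathbb E[Y_i]\le\epsilon\, n\,m_n+\frac34\,\eta\,n^{2/3}.$$
Dropping the first term proves (10). Dropping the second gives
$$\mathbb E[Q_{n+1}^2]\le n^{4/3}\Big(\frac{2\epsilon m_n}\eta+\frac32\Big).$$
The update rule implies $\sum_{i\le n}(a-I_i)\le Q_{n+1}$. The Cauchy–Schwarz inequality now proves (11).

For the converse, let $X$ be exponential with mean one, and consider the following systems.

- For timer policies, take $z=\ln(1+1/\epsilon)$, $D=0$ and $S=(z-X)^+$. Then $m=z-1+e^{-z}$.
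- For causal policies, take $z=\ln(1/\epsilon)$, $S=z$ and $D=\min(X,z)$. Then $m=z$.

In both cases, $U=(z-X)^+$, the lag $\tau_i$ is independent of $U_i$, and $e^{-z}+\epsilon m=a$. Lemma 2(c) with $\sigma=1$ gives
$$\mathbb P(W_i=0)\le e^{-z}+\mathbb E[C_i]-m=a+\mathbb E[C_i]-(1+\epsilon)m.$$
Averaging over $i$ proves (12). ∎

## Appendix B: Proof of Proposition 1

Under either convention for observing the server, the observation in cycle $i$ is a function of $(\tau_i,S_i,D_i)$, and it is idle whenever $S_i<\tau_i$. For $i\ge2$, let $V_i$ indicate an update in cycle $i$, and let $J_i$ indicate that cycles $i-1$ and $i$ both observe an idle server.

Put $\Gamma_i=\beta_{i-1}\hat\theta_i$. Given the past, $\Gamma_i$ is gamma with shape $\alpha_{i-1}$ and rate one. We have
$$\alpha_i=\alpha_{i-1}+V_i+2J_i,\qquad \beta_i=\beta_{i-1}\Big(1+\frac{V_i}{\Gamma_i}\Big),\qquad \tau_i=\frac{\beta_{i-1}}{\Gamma_i}.$$

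**Growth of $\alpha_i$.** Condition on the first $i\ge1$ cycles, and let $\pi$ be the probability that the next observation is idle. If the next cycle makes no update, the cycle after it has the same $\pi$. Two consecutive cycles without an update require two changes of observation, which has conditional probability $\pi(1-\pi)\le1/4$.

The strong law for bounded martingale differences, applied to blocks of two cycles, gives $\liminf\alpha_i/i\ge3/8$ almost surely. Also, $\alpha_{i-1}\le3i$.

**Convergence of the lag.** A gamma variable $\Gamma$ of shape $\alpha\ge1$ and rate one has fourth central moment $3\alpha^2+6\alpha$. Hence
$$\mathbb P\big(|\Gamma-\alpha|>\alpha^{7/8}\big)\le9\alpha^{-3/2}.$$
By the conditional Borel–Cantelli lemma, $\Gamma_i=\alpha_{i-1}(1+O(i^{-1/8}))$ almost surely. It follows that
$$\ln\frac{\beta_i}{\alpha_i}-\ln\frac{\beta_{i-1}}{\alpha_{i-1}}=-\frac{2J_i}{\alpha_{i-1}}+O(i^{-9/8}).$$
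The error terms are summable. Thus $\beta_i/\alpha_i$ converges to a finite limit $\ell\ge0$, and $\tau_i$ has the same limit. Moreover, $\ell=0$ whenever $\sum_iJ_i/i=\infty$.

**The limit is zero.** Fix $\delta>0$. On the event $\{\ell>\delta\}$, for all large $i$ we have
$$J_i\ge B_i:=\mathbf 1\{S_{i-1}<\delta,\ S_i<\delta\}.$$
The variables $B_{2j}$ are i.i.d. with positive mean, so $\sum_iB_i/i=\infty$ almost surely. This forces $\ell=0$, and therefore $\mathbb P(\ell>\delta)=0$. Since $\delta$ is arbitrary, $\tau_i\to0$ almost surely.

Finally, a continuous decay function is uniformly continuous, being bounded and monotone. By (1), $g(W_i)-g(U_i)\to0$ and $C_i-M_i\to0$. The strong law of large numbers gives the limit $\mathbb E[g(U)]/m$, which is the goodput of zero lag. ∎

## References

[1] P. Priyanka, A. Chatterjee, and S. Kalyani, "Maximizing qubit throughput under buffer decoherence and variability in generation," arXiv:2603.25482, version of March 2026.

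[2] K. Jagannathan, A. Chatterjee, and P. Mandayam, "Qubits through queues: The capacity of channels with waiting time dependent errors," in *Proc. National Conference on Communications*, 2019.

[3] P. Mandayam, K. Jagannathan, and A. Chatterjee, "The classical capacity of additive quantum queue-channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 2, 2020.

[4] E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Ann. Probab.*, vol. 12, no. 4, pp. 1213–1216, 1984.

[5] T. Nakagawa and S. Osaki, "Optimum ordering policies with lead time for an operating unit," *RAIRO Oper. Res.*, vol. 12, no. 4, pp. 383–393, 1978.

[6] S.-H. Sheu and C.-T. Liou, "Generalized ordering policies with general random minimal repair costs and random lead times," *RAIRO Oper. Res.*, vol. 28, no. 1, pp. 97–118, 1994.

[7] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, pp. 542–571, 1994.

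[8] D. Bergemann and K. H. Schlag, "Pricing without priors," *J. Eur. Econ. Assoc.*, vol. 6, pp. 560–569, 2008.

[9] V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira, "Optimal selling mechanisms under moment conditions," *J. Econ. Theory*, vol. 177, pp. 245–279, 2018.

[10] K. van Harn and F. W. Steutel, "Infinite divisibility and the waiting-time paradox," *Stochastic Models*, vol. 11, no. 3, 1995.

[11] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[12] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," in *Proc. NeurIPS*, 2021.

[13] A. N. Angelopoulos, E. Candès, and R. J. Tibshirani, "Conformal PID control for time series prediction," in *Proc. NeurIPS*, 2023.

[14] V. Srinivas, "Online conformal prediction with efficiency guarantees," arXiv:2507.02496, 2025.

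[15] J. Bertoin, *Lévy Processes*. Cambridge University Press, 1996, ch. III.
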